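\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\bR}{{\bf R}}
\newcommand{\bx}{{\bf x}}
\newcommand{\tJ}{\tilde{J}_{\alpha}}
\newcommand{\cD}{{\cal D}}
\newcommand{\bE}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\rem}{\medskip\noindent{\bf Remark:} }

\begin{document}
\title{Optimal Error Bounds for Extended Source Inversion\\ of Noisy Acoustic Transmission Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pressure trace recorded at a known distance from a short-lived point source constrains the wave velocity of a homogeneous fluid. Extended source inversion estimates this velocity with a weighted quadratic penalty in place of the limit on source duration. The existing error bound for its stationary points grows with the noise level and diverges at about 62\% noise. With the customary weight, that bound can in fact fail at every positive noise level. A different weight makes the reduced objective convex and yields a stronger bound with {\em no noise term}: every stationary point predicts the travel time to within the support radius of the source, for arbitrary noise of relative size less than $1/\sqrt2$. No estimator improves on this accuracy or this threshold, and the two together essentially determine the weight. A variant solves the original constrained least squares problem to within the optimal factor $\sqrt2$. For stationary Gaussian noise, the tolerable noise level grows as the fourth root of the number of correlation times in the record, and this exponent is sharp.
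\end{abstract}

\section{Introduction}

Wave velocities are routinely estimated by least squares fitting of recorded waveforms, known in seismology as Full Waveform Inversion (FWI). Large problems can only be attacked by descent methods, which may stop at any stationary point. The least squares objective has many such points far from the true model, a phenomenon called cycle-skipping \citep{VO09}. Source extension methods try to remove them by enlarging the space of sources and penalizing the added degrees of freedom \citep{WG16,S20}. A guarantee for such a method must cover all stationary points, and must allow for noise in the data.

\citet{S21} studied this question for one trace in a homogeneous medium. Suppose that the source waveform vanishes outside $[-\mu,\mu]$, the receiver is at distance $r$, the true slowness is $m_*$, and the noise-to-signal ratio is $\eta$. His penalty weight is the absolute value of time. His main result (Theorem 5; numbers refer to the arXiv version) asserts that, for every positive penalty parameter, each stationary point $m$ of the reduced objective satisfies
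\begin{equation}\label{eq:old}
|m-m_*|\le\left(1+\frac{2\eta(1+\eta)}{1-\eta(1+\eta)}\right)\frac{\mu}{r}
\qquad\mbox{if }\eta<\frac{\sqrt5-1}{2}.
\end{equation}
\citet{SCM22} restate this bound and illustrate it numerically. Both papers suggest that random noise should admit a better result, without formulating one. Later work relates similar objectives to travel time tomography in variable media \citep{S24,SCM24}. I know of no improvement of (\ref{eq:old}) in the literature.

This paper determines the best possible result of this type. For an explicit weight in the class that Symes considers, every stationary point satisfies
\begin{equation}\label{eq:new}
|m-m_*|<\frac{\mu}{r}\qquad\mbox{if }\eta<\frac1{\sqrt2}.
\end{equation}
Neither constant can be improved by any method of estimation. The change of weight cannot be avoided, because (\ref{eq:old}) is false for the original weight. Even with the best penalty parameter, the worst-case travel time error for that weight is of order $\mu+\eta^{8/3}L$, where $L$ is the range of travel times searched.

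The choice of weight comes from robust statistics. If the squared trace is regarded as a probability density, then minimizing the reduced objective is M-estimation of location in the sense of \citet{H64}, and the new weight selects the median. The resistance of the median to contamination is classical \citep{H64,DH83}, also in geophysics \citep{CM73}. The two variants used below correspond to the insensitive loss of \citet{V95} and to the circular median \citep{MJ00}. Normalized squared signals have been used to obtain convex time delay estimators by optimal transport \citep{R20}. The contribution here is to realize these losses through quadratic source penalties, and to prove matching upper and lower bounds for the transmission problem with unknown waveform.

After a statement of the problem, I derive the limits that apply to all estimators (Theorem \ref{thm:limits}) and find the true error for the customary weight (Theorem \ref{thm:old}). The main result (\ref{eq:new}) is Theorem \ref{thm:main}, and Theorem \ref{thm:rigid} is its converse. Theorem \ref{thm:solve} solves the constrained problem without enlarging the support of the source. Theorems \ref{thm:random} and \ref{thm:randomsharp} treat random noise. The Appendix carries the travel time bound over to smooth variable media with single arrivals.

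\section{The Single-Trace Transmission Problem}

The setting is that of \citet{S21}. A point source with wavelet $w$ in a fluid of slowness $m$ generates the causal solution of $(m^2\partial_t^2-\nabla^2)p=w(t)\delta(\bx-\bx_s)$ in three space dimensions. At distance $r$ from $\bx_s$ this solution is
\begin{equation}\label{eq:F}
F[m]w(t)=\frac{1}{4\pi r}\,w(t-mr).
\end{equation}
All functions are real valued. The notation is as follows:
\begin{itemize}
\item $M=[m_{\min},m_{\max}]$, with $0<m_{\min}<m_{\max}$, is the slowness range;
\item $s=mr$ and $s_*=m_*r$ are travel times, in $S=rM=[s_{\min},s_{\max}]$, an interval of length $L$;
\item $I=[t_{\min},t_{\max}]$ is the recording interval, of length $P$, and $D=L^2(I)$, with elements extended by zero;
\item $W=L^2(\bR)$, $W_\lambda=\{w\in W:\supp w\subset[-\lambda,\lambda]\}$, and $F[m]$ maps $W$ to $D$.
\end{itemize}
Support radii $\lambda,\mu$ always lie in $(0,\lambda_{\max}]$, and it is assumed throughout that
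\[
[s_{\min}-\lambda_{\max},\,s_{\max}+\lambda_{\max}]\subset I .
\]
The largest lag $\tau=\max\{|t-s|:t\in I,\ s\in S\}$ therefore satisfies $\tau\ge L+\lambda_{\max}$.

\begin{quote}
{\bf Inverse Problem:} for nonzero $d\in D$, a radius $\lambda$ and a tolerance $0\le\epsilon<1$, produce $m\in M$ and $w\in W_\lambda$ with $\|F[m]w-d\|\le\epsilon\|d\|$.
\end{quote}

Fix the radius $\mu$ of the true wavelet. For $m_*\in M$ and $0\le\eta<1$, the data compatible with $m_*$ at noise level $\eta$ form the set
\[
\cD(m_*,\eta)=\{d_*+n:\ d_*=F[m_*]w_*,\ 0\ne w_*\in W_\mu,\ n\in D,\ \|n\|\le\eta\|d_*\|\}.
\]
This set does not contain $0$.

A point $m\in M$ is {\em stationary} for $\Phi\in C^1(M)$ if $\Phi'(m)(m'-m)\ge0$ for all $m'\in M$. This covers the zeros of $\Phi'$ and the endpoints at which a descent method would stop. Stationary points always exist. Taking $m'=m_*$ shows that
\begin{equation}\label{eq:notstat}
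\sgn(m-m_*)\,\Phi'(m)>0\quad\Longrightarrow\quad m\mbox{ is not stationary}.
\end{equation}

\section{Full Waveform Inversion and Attainable Accuracy}

For $d\neq0$, let
\[
E(x)=\frac1{\|d\|^2}\int_{-\infty}^x d(t)^2\,dt
\]
be the fraction of the energy that arrives before time $x$. The space $F[m]W_\lambda$ consists of all traces supported in $[s-\lambda,s+\lambda]$. Hence the least relative residual at slowness $m$ is given by
\begin{equation}\label{eq:R}
R_\lambda(m)^2=\min_{w\in W_\lambda}\frac{\|F[m]w-d\|^2}{\|d\|^2}=E(s-\lambda)+1-E(s+\lambda),
\end{equation}
and it is attained by
\[
w^\lambda[m;d](t)=4\pi r\,{\bf 1}_{[-\lambda,\lambda]}(t)\,d(t+mr).
\]
FWI amounts to minimization of $R_\lambda$. This function is constant wherever the window misses the data, so it is unsuited to local search. It does, however, describe exactly what the data say about $m_*$.

\begin{proposition}\label{prop:class}
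Suppose that $d\ne0$ and $0\le\eta<1$. Then $d\in\cD(m_*,\eta)$ if and only if $R_\mu(m_*)\le\eta$.
\end{proposition}

\begin{proof}
Let $\Pi$ be multiplication by ${\bf 1}_{[s_*-\mu,s_*+\mu]}$ and $R=R_\mu(m_*)$, so that $\|\Pi d\|^2=(1-R^2)\|d\|^2$. Suppose that $d=d_*+n\in\cD(m_*,\eta)$, scaled so that $\|d_*\|=1$. The distance from $d_*$ to the line spanned by $d$ is at most $\|n\|$, so
\[
1-\langle d,d_*\rangle^2/\|d\|^2\le\eta^2 .
\]
Since $|\langle d,d_*\rangle|\le\|\Pi d\|$, it follows that $R\le\eta$.

Conversely, if $R\le\eta$, set $d_*=\Pi d/(1-R^2)$. Then $\langle d,d_*\rangle=\|d\|^2=(1-R^2)\|d_*\|^2$, whence $\|d-d_*\|^2=R^2\|d_*\|^2$.
\end{proof}

\begin{theorem}\label{thm:limits}
For every map $\hat m:D\to\bR$,
\[
\sup_{m_*\in M}\ \sup_{d\in\cD(m_*,\eta)}r\,|\hat m(d)-m_*|\ \ge\
\begin{cases}\min\{\mu,L/2\},&0\le\eta<1/\sqrt2,\\ L/2,&1/\sqrt2\le\eta<1.\end{cases}
\]
\end{theorem}

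\begin{proof}
Let $s_0$ be the midpoint of $S$ and $0<x<\min\{\mu,L/2\}$. A nonzero trace supported in $|t-s_0|\le\mu-x$ is noise-free data for both travel times $s_0\pm x$. The estimate misses one of them by at least $x$.

Next take unit vectors $u$ and $v$ supported in $[s_{\min}-\mu,s_{\min}]$ and $[s_{\max},s_{\max}+\mu]$. By Proposition \ref{prop:class}, $u+v$ lies in both $\cD(m_{\min},1/\sqrt2)$ and $\cD(m_{\max},1/\sqrt2)$.
\end{proof}

\rem The midpoint of $M$ always has travel time error at most $L/2$. So for $\eta\ge1/\sqrt2$, no use of the data improves the worst-case error.

\section{Extended Source Inversion}

Given a bounded weight $a\ge0$ and a parameter $\alpha>0$, the extended objective and its variable projection reduction are
\[
J_\alpha[m,w;d]=\frac{\|F[m]w-d\|^2+\alpha^2\|aw\|^2}{2\|d\|^2},\qquad
\tJ[m;d]=\inf_{w\in W}J_\alpha[m,w;d].
\]
It is convenient to describe the penalty by its {\em profile} $\rho$, related to $a$ by
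\begin{equation}\label{eq:profile}
\rho=\frac{(4\pi r\alpha a)^2}{1+(4\pi r\alpha a)^2},\qquad
a=\frac1{4\pi r\alpha}\sqrt{\frac{\rho}{1-\rho}} .
\end{equation}
From now on, a profile is a Lipschitz function $\rho\ge0$ on $\bR$ with $\sup\rho<1$. For each $\alpha>0$, every profile arises from a bounded weight. The weight itself need not be Lipschitz.

The formulas in the next proposition are due to \citet{S21}. A prime on $\tJ$ denotes the derivative in $m$.

\begin{proposition}\label{prop:reduce}
The infimum over $w$ is attained at $w_\alpha[m;d](t)=4\pi r(1-\rho(t))\,d(t+mr)$. Moreover $\tJ[\cdot;d]\in C^1(M)$, and
\begin{equation}\label{eq:grad}
\tJ[m;d]=\frac1{2\|d\|^2}\int_I\rho(t-s)\,d(t)^2\,dt,\qquad
\tJ'[m;d]=-\frac r{2\|d\|^2}\int_I\rho'(t-s)\,d(t)^2\,dt .
\end{equation}
\end{proposition}

\begin{proof}
Values of $w$ outside $I-s$ affect only the penalty, and may be set to zero. With $f=F[m]w$ and $\rho$ evaluated at $t-s$, the numerator of $J_\alpha$ is then the integral over $I$ of
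\[
(f-d)^2+\frac{\rho}{1-\rho}f^2=\rho\,d^2+\frac{(f-(1-\rho)d)^2}{1-\rho}.
\]
This gives the minimizer and the minimum. Dominated convergence gives the derivative. It is continuous because it is the convolution of a bounded function with an integrable one.
\end{proof}

The least favorable value of the derivative can be computed exactly, for any weight.

\begin{proposition}\label{prop:exact}
Suppose that $m,m_*\in M$ are distinct and $0\le\eta<1$. Set
\[
\phi(t)=-\sgn(m-m_*)\,\rho'(t-s),\qquad p=\essinf_{|t-s_*|\le\mu}\phi(t),\qquad q=-\essinf_{t\in I}\phi(t).
\]
Then
\[
\inf_{d\in\cD(m_*,\eta)}\sgn(m-m_*)\,\tJ'[m;d]=\frac r2\left((1-\eta^2)p-\eta^2q\right).
\]
\end{proposition}

\begin{proof}
Note that $p+q\ge0$. For $d\in\cD(m_*,\eta)$, Proposition \ref{prop:class} gives $R=R_\mu(m_*)\le\eta$, so
\[
\|d\|^{-2}\int_I\phi\,d^2\ \ge\ (1-R^2)p-R^2q\ \ge\ (1-\eta^2)p-\eta^2q .
\]
For the reverse inequality, let $\varepsilon>0$. Choose a unit vector $u$ that vanishes except where $|t-s_*|\le\mu$ and $\phi<p+\varepsilon$. If $p+q=0$, take $d=u$. Otherwise there is a unit vector $v\in D$ that vanishes except where $|t-s_*|>\mu$ and $\phi<-q+\varepsilon$; take $d=\sqrt{1-\eta^2}\,u+\eta v$. In both cases $d\in\cD(m_*,\eta)$, and the integral is within $\varepsilon$ of the lower bound.
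\end{proof}

Noise tolerance thus depends on the ratio between the smallest and largest slopes of the profile. For the customary weight, the slope tends to zero at both small and large lags. The consequence is an error that grows with the search range.

\begin{theorem}\label{thm:old}
Let $a(t)=\min\{|t|,\tau\}$ and $0<\eta<1$.
\begin{enumerate}
\item Suppose that $\mu\le x_0:=10^{-3}\eta^{8/3}L$, that $s_*=s_{\min}+L/4$, and that $d_*=F[m_*]w_*$ for any nonzero $w_*\in W_\mu$. There is a noise trace with $\|n\|=\eta\|d_*\|$ such that, for every $\alpha>0$, $\tJ[\cdot;d_*+n]$ has a local minimizer $m$ in the interior of $M$ with $(m-m_*)r>x_0$.
\item Suppose that $\eta\le1/2$ and $4\pi r\alpha=(2\eta^2)^{-1/3}/(L+\mu)$. For all $m_*\in M$ and $d\in\cD(m_*,\eta)$, every stationary point satisfies $|m-m_*|r\le\mu+3\eta^{8/3}(L+\mu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $c=4\pi r\alpha$. For $|t|<\tau$, $\rho'(t)=2c\,h(ct)$, where $h(z)=z/(1+z^2)^2$. For $z>0$,
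\begin{equation}\label{eq:h}
\tfrac14\min\{z,z^{-3}\}\le h(z)\le\min\{z,z^{-3}\},\qquad h(z)\le\tfrac{3\sqrt3}{16}<\tfrac13 .
\end{equation}

1. Measure $t$ and $s$ from $s_*$, and scale so that $\|d_*\|=1$. Put $\Delta=L/2$ and $y=\eta^{2/3}\Delta/14$, so that $\mu\le x_0<\eta^2y/32$. Let the noise consist of two echoes:
\[
n(t)=\frac\eta{\sqrt2}\big(d_*(t-y)+d_*(t-\Delta)\big).
\]
The three pulses have disjoint supports in $I$, and $\|n\|=\eta$. The derivative $\tJ'$ is a positive multiple of
\[
\Psi(s)=\int h(c(s-t))\,d(t)^2\,dt .
\]

If $cy<1$, take $s_1=x_0$. The signal contributes at most $2cx_0<c\eta^2y/16$ to $\Psi(s_1)$. On the first echo $y/2\le t-s_1\le y$, so it contributes at most $-c\eta^2y/16$. The second echo contributes a negative amount.

If $cy\ge1$, take $s_1=\Delta-2y$. On the signal and the first echo, whose total energy is at most $3/2$, we have $s_1-t\ge\Delta/2$. Together they contribute at most $12(c\Delta)^{-3}$. On the second echo $y\le t-s_1\le3y$, so it contributes at most
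\[
-\frac{\eta^2}{8(3cy)^3}=-\frac{14^3}{216}(c\Delta)^{-3}<-12(c\Delta)^{-3}.
\]

In both cases $s_1\ge x_0$ and $\Psi(s_1)<0$, whereas $\Psi(\Delta+\mu)>0$. So the minimum of $\tJ$ over $s_1\le s\le\Delta+\mu$ is attained strictly between the endpoints. Since $\Delta+\mu<3L/4$, that point is interior to $S$.

2. Suppose that $|s-s_*|\ge\mu+(2\eta^2)^{4/3}(L+\mu)$. For $|t-s_*|\le\mu$, the number $z=c|t-s|$ lies between $2\eta^2$ and $(2\eta^2)^{-1/3}$, so $h(z)\ge\eta^2/2$ by (\ref{eq:h}). In Proposition \ref{prop:exact}, therefore, $p\ge c\eta^2$ and $q<2c/3$. Hence
\[
(1-\eta^2)p-\eta^2q\ge c\eta^2(3/4-2/3)>0,
\]
and $m$ is not stationary by (\ref{eq:notstat}). Finally, $2^{4/3}<3$.
\end{proof}

\rem Theorems \ref{thm:limits} and \ref{thm:old} show that, for $2\mu\le L$ and $\eta\le1/2$, the worst-case travel time error with the best $\alpha$ lies between absolute multiples of $\mu+\eta^{8/3}L$.

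\rem For any fixed positive $\eta$ in its range, the bound (\ref{eq:old}) contradicts conclusion 1 once $\mu/L$ is small. The gap is in Proposition 4 of \citet{S21}, which gives a lower bound for the noise-free derivative that is uniform over $|m-m_*|r>\lambda$. That derivative actually decays like $|m-m_*|^{-3}$. The noise-free result (Theorem 4 there) uses only the sign of the derivative and is unaffected.

\section{Stationary Points}

Proposition \ref{prop:exact} favors a profile whose slope has constant modulus. The simplest is
\begin{equation}\label{eq:median}
\rho(t)=\kappa\min\{|t|,\tau\},\qquad 0<\kappa<1/\tau ,
\end{equation}
which corresponds to the weight
\[
a(t)=\frac1{4\pi r\alpha}\sqrt{\frac{\kappa|t|}{1-\kappa|t|}}\qquad(|t|\le\tau).
\]
It requires no knowledge of $\mu$ or $\eta$. For this choice, (\ref{eq:grad}) becomes
\begin{equation}\label{eq:balance}
\tJ'[m;d]=\frac{\kappa r}2\,\big(2E(mr)-1\big).
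\end{equation}
So $\tJ$ is convex for all data, and its derivative vanishes exactly when $mr$ is a median of the energy. The main theorem is stated for a slightly larger class of profiles, which will be needed for random noise.

\begin{theorem}\label{thm:main}
Suppose that
\begin{enumerate}
\item $\alpha,\kappa>0$, and $a$ is given by (\ref{eq:profile});
\item $|\rho'|\le\kappa$ almost everywhere, and $\rho(t)=\kappa|t|$ for $|t|\le L+\mu$;
\item $m_*\in M$, $0\le\eta<1/\sqrt2$, and $d\in\cD(m_*,\eta)$.
\end{enumerate}
Then for $m\in M$,
\begin{equation}\label{eq:main}
|m-m_*|\ge\frac\mu r\quad\Longrightarrow\quad\sgn(m-m_*)\,\tJ'[m;d]\ge\frac{\kappa r}2(1-2\eta^2).
\end{equation}
In particular, every stationary point $m$ of $\tJ[\cdot;d]$ satisfies
\[
|m-m_*|<\mu/r .
\]
If $2\mu\le\lambda\le\lambda_{\max}$, then for every such $m$ the pair $(m,w^\lambda[m;d])$ solves the Inverse Problem with $\epsilon=\eta$.
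\end{theorem}

\begin{proof}
Let $|s-s_*|\ge\mu$. For $|t-s_*|<\mu$, the lag $s-t$ has the sign of $m-m_*$ and modulus less than $L+\mu$. So $p=\kappa$ and $q\le\kappa$ in Proposition \ref{prop:exact}, which gives (\ref{eq:main}). The bound for stationary points follows from (\ref{eq:notstat}). For such a point, $[s-\lambda,s+\lambda]$ contains $[s_*-\mu,s_*+\mu]$. Hence $R_\lambda(m)\le R_\mu(m_*)\le\eta$ by Proposition \ref{prop:class}.
\end{proof}

\rem When $L>2\mu$, Theorem \ref{thm:limits} shows that both $\mu/r$ and $1/\sqrt2$ are optimal among all estimators. By (\ref{eq:main}), the same accuracy holds for an iteration stopped as soon as $|\tJ'|<\kappa r(1-2\eta^2)/2$.

\rem The parameter $\alpha$ need not be matched exactly to the weight. Keep the weight belonging to (\ref{eq:median}) and multiply $\alpha^2$ by any $\gamma>0$. The profile becomes $\gamma\rho/(1+(\gamma-1)\rho)$. On $|t|<\tau$, the modulus of its slope lies between $\gamma\kappa$ and $\gamma\kappa/g^2$, where $g=1+(\gamma-1)\kappa\tau$. By Proposition \ref{prop:exact}, the bound $\mu/r$ persists for $\eta^2<(1+\max\{g^2,g^{-2}\})^{-1}$.

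\medskip
One may ask whether other penalty operators, or other extensions, do equally well. Any linear extension with a quadratic penalty has a reduced objective that is a quadratic form in the data, up to normalization. The next theorem shows that optimal performance forces the derivative of such an objective to be (\ref{eq:balance}), up to a positive factor. \citet{SS03} proved a necessity result of a different kind, in which smoothness of the objective forces the penalty to be pseudodifferential.

\begin{theorem}\label{thm:rigid}
Suppose that
\begin{enumerate}
\item $\Phi[\cdot;d]\in C^1(M)$ for $d\neq0$, and $\Phi'[m;d]=\langle d,B[m]d\rangle/\|d\|^2$ with $B[m]$ bounded and symmetric on $D$;
\item for all $m_*\in M$, $\eta<1/\sqrt2$ and $d\in\cD(m_*,\eta)$, every stationary point of $\Phi[\cdot;d]$ is within $\mu/r$ of $m_*$.
\end{enumerate}
Then for each $m$ with $s_{\min}+\mu<mr<s_{\max}-\mu$, there is $\gamma>0$ such that
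\[
B[m]d(t)=\gamma\sgn(mr-t)\,d(t)
\]
for all $d$ supported in $[s_{\min}-\mu,s_{\max}+\mu]$.
\end{theorem}

\begin{proof}
Write $B=B[m]$ and $Q(d)=\langle d,Bd\rangle$. Let $s_*\in S$ with $s_*<s-\mu$, and let $d\in\cD(m_*,\eta)$ with $\eta<1/\sqrt2$. No point of $[m,m_{\max}]$ is stationary. So $\Phi'$ has no zero on this interval and is positive at $m_{\max}$. Therefore $Q(d)>0$.

Let $u$ be a unit vector supported in $[s_*-\mu,s_*+\mu]$, and let $z\perp u$ be a unit vector. For $d=u+\theta z$ with $0\le\theta<1$, we have $R_\mu(m_*)^2\le\theta^2/(1+\theta^2)<1/2$. Proposition \ref{prop:class} and continuity give
\[
Q(u)>0,\qquad Q(u+z)\ge0 .
\]
In the same way, if $v$ is a unit vector supported within $\mu$ of a point of $S$ larger than $s+\mu$, then $Q(v+z)\le0$ for all unit $z\perp v$.

Since $u\perp v$, both inequalities apply to $u\pm v$, and $Q(u\pm v)=0$. Thus $\langle u,Bv\rangle=0$ and $Q(u)=-Q(v)$. This common value $\gamma>0$ does not depend on $u$ or $v$.

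For a unit vector $z$ orthogonal to both, the functions $\theta\mapsto Q(u\pm v\cos\theta+z\sin\theta)$ are nonnegative and vanish at $\theta=0$. Their derivatives vanish there, so $\langle B(u\pm v),z\rangle=0$. It follows that $Bu=\gamma u$ and $Bv=-\gamma v$. The vectors $u$ span a dense subspace of $L^2(s_{\min}-\mu,s)$, and the vectors $v$ span a dense subspace of $L^2(s,s_{\max}+\mu)$.
\end{proof}

\rem Apply this to $\tJ$, with $L>2\mu$. By (\ref{eq:grad}), any profile that achieves (\ref{eq:new}) equals $\rho(0)+\kappa|t|$ on $[-L,L]$ for some $\kappa>0$.

\medskip
Theorem \ref{thm:main} doubles the support radius in solving the Inverse Problem, and Theorem 6 of \citet{S21} requires at least as much. This loss can be removed by leaving the permitted lags unpenalized. To state the resulting slowness error, define for $0\ne w_*\in W_\mu$ and $0\le\epsilon<1$
\[
\omega(\epsilon)=\max\left\{|x|:\ \|w_*\|_{L^2(\bR\setminus[x-\mu,x+\mu])}\le\epsilon\|w_*\|\right\}.
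\]
This is the largest shift of the support window that loses at most a fraction $\epsilon$ of the norm. It is less than $2\mu$.

\begin{theorem}\label{thm:solve}
Let $\rho(t)=\kappa\max\{\min\{|t|,\tau\}-\lambda,0\}$ with $0<\kappa<1/\tau$. For every $d\ne0$, $\tJ[\cdot;d]$ is convex. Let $m$ be any stationary point.
\begin{enumerate}
\item The wavelet $w={\bf 1}_{[-\lambda,\lambda]}w_\alpha[m;d]$ satisfies
\[
\|F[m]w-d\|\le\sqrt2\min_{m'\in M,\ w'\in W_\lambda}\|F[m']w'-d\| .
\]
\item Suppose that $\lambda=\mu$, $m_*\in M$, $d_*=F[m_*]w_*$, and $d=d_*+n$ with $\|n\|\le\eta\|d_*\|$ and $\eta<1/\sqrt2$. Then $(m,w)$ solves the Inverse Problem with $\epsilon=\sqrt2\eta$, and $|m-m_*|r\le\omega(\sqrt2\eta)$.
\item Suppose that $L\ge2\lambda$. No objective $\Phi[\cdot;d]\in C^1(M)$, with $\Phi'[m;d]$ continuous in $d\ne0$, satisfies $R_\lambda\le C\min_MR_\lambda$ at all stationary points for all data with a constant $C<\sqrt2$.
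\end{enumerate}
\end{theorem}

\begin{proof}
Put $E_-(m)=E(s-\lambda)$ and $E_+(m)=1-E(s+\lambda)$. The first is nondecreasing and the second nonincreasing. By (\ref{eq:grad}) and (\ref{eq:R}),
\[
\tJ'=\frac{\kappa r}2(E_--E_+),\qquad R_\lambda^2=E_-+E_+ .
\]
Convexity follows. Since $\rho$ vanishes on $[-\lambda,\lambda]$, we have $w=w^\lambda[m;d]$.

1. If $m'\in M$ and $m'>m$, stationarity gives $E_+(m)\le E_-(m)$. Hence
\[
R_\lambda(m)^2\le2E_-(m)\le2E_-(m')\le2R_\lambda(m')^2 .
\]
For $m'<m$, exchange the roles of $E_-$ and $E_+$.

2. The first claim follows from conclusion 1 and Proposition \ref{prop:class}. For the second, suppose that $m>m_*$; the other case is symmetric. Let $\|\cdot\|_-$ and $\|\cdot\|_+$ be the $L^2$ norms over $t<s-\mu$ and $t>s+\mu$. Then $\|d_*\|_+=0$, and stationarity gives $\|d\|_-\le\|d\|_+=\|n\|_+$. Therefore
\[
\|d_*\|_-\le\|n\|_-+\|n\|_+\le\sqrt2\,\eta\|d_*\| ,
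\]
so $x=s-s_*$ is admissible in the definition of $\omega(\sqrt2\eta)$.

3. Suppose that such a $\Phi$ exists. Take unit vectors $u,v$ supported in $[s_{\min}-\lambda,s_{\min}]$ and $[s_{\max},s_{\max}+\lambda]$, and let $m_0$ be the midpoint of $M$. For each trace $d_\theta=u\cos\theta+v\sin\theta$, we have $R_\lambda(m_0)=1$ and $\min R_\lambda\le1/\sqrt2$. So $\Phi'[m_0;d_\theta]$ never vanishes, and has one sign for all $\theta$. By symmetry assume that it is positive. A minimizer of $\Phi[\cdot;v]$ over $[m_{\min},m_0]$ is then less than $m_0$, hence stationary on $M$. Its residual is $1$, while $R_\lambda(m_{\max})=0$ for the data $v$. This is a contradiction.
\end{proof}

\rem If both $\pm\mu$ belong to $\supp w_*$, then $\omega(0)=0$ and $\omega(\epsilon)\to0$ as $\epsilon\to0$. In that case the slowness is recovered exactly from noise-free data, and stably from noisy data. The function $\omega$ is intrinsic to the problem. By Proposition \ref{prop:class}, $d_*$ itself is compatible at noise level $\eta$ with a second travel time at distance $\omega(\eta)$ from $s_*$, provided that this time lies in $S$.

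\section{Random Noise}

The threshold $1/\sqrt2$ is set by noise that imitates a second arrival. Stationary random noise spreads its energy evenly over the record. Its mean effect on the derivative cancels if the profile has the record length as a period:
\begin{equation}\label{eq:folded}
\rho(t)=\kappa\,{\rm dist}(t,P{\bf Z}),\qquad0<\kappa<2/P .
\end{equation}
If $P\ge2(L+\mu)$, this profile satisfies the hypotheses of Theorem \ref{thm:main}, so it retains the optimal worst-case guarantee.

In this section $n$ is the restriction to $I$ of a measurable, centered, stationary Gaussian process with continuous covariance $K\in L^2(\bR)$ and variance $\sigma^2=K(0)>0$. Define the correlation time, the number of correlation times in the record, and the noise level by
\[
\ell=\sigma^{-4}\int K(t)^2\,dt,\qquad N=\frac P\ell,\qquad\eta^2=\frac{\bE\|n\|^2}{\|d_*\|^2}=\frac{\sigma^2P}{\|d_*\|^2}.
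\]
Now $\eta$ may exceed $1$.

Two known inequalities are needed. Let $Z$ be a nonzero polynomial of degree at most two in jointly Gaussian variables, and write $\|Z\|_b=(\bE|Z|^b)^{1/b}$. Then
\begin{align}
\|Z\|_b&\le(b-1)\|Z\|_2\qquad(b\ge2),\label{eq:hyper}\\
\Pr\{|Z|\le\varepsilon\|Z\|_2\}&\le C\varepsilon^{1/2}\qquad(\varepsilon>0),\label{eq:cw}
\end{align}
with $C$ absolute. See \citet[Chapter 5]{J97} for the first and \citet[Theorem 8]{CW01} for the second. Both pass to nonzero $L^2$ limits, and so apply to integrals of $n^2$ against bounded functions on $I$.

\begin{theorem}\label{thm:random}
Suppose that
\begin{enumerate}
\item $P\ge2(L+\mu)$, and $\rho$ is given by (\ref{eq:folded});
\item $m_*\in M$, $0\ne w_*\in W_\mu$, and $d=F[m_*]w_*+n$.
\end{enumerate}
Then with probability at least $1-60\exp\big(-\sqrt N/(250\eta^2)\big)$, every stationary point of $\tJ[\cdot;d]$ satisfies $|m-m_*|<\mu/r$.
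\end{theorem}

\begin{proof}
Scale so that $\|d_*\|=1$. Put $\theta=\eta^2/\sqrt N=\sigma^2\sqrt{P\ell}$ and $b=1/(250\theta)$. Since $60e^{-4}>1$, we may assume that $b\ge4$. Define
\[
Y(x)=\int_{t_{\min}}^x(n^2-\sigma^2)\,dt,\qquad Y^*=\max_I|Y| .
\]

For $|s-s_*|\ge\mu$, let $\chi(t)=-\sgn(m-m_*)\rho'(t-s)/\kappa$. This function takes the values $\pm1$ and equals $1$ almost everywhere on $\supp d_*$. It has integral zero over $I$, and at most two jumps in the interior of $I$. So $\sgn(m-m_*)\tJ'[m;d]$ is a positive multiple of
\begin{equation}\label{eq:split}
\int_I\chi\,d^2=1+2\langle d_*,n\rangle+\int_I\chi\,(n^2-\sigma^2)\ \ge\ 1+2\langle d_*,n\rangle-5Y^* .
\end{equation}
The right-hand side does not depend on $m$.

Divide $I$ into $2^j$ equal intervals. The increment of $Y$ over one of them, say $I'$, has mean zero and variance
\[
2\int_{I'}\!\int_{I'}K(t-t')^2\,dt\,dt'\le2^{1-j}\theta^2 .
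\]
By (\ref{eq:hyper}), the largest modulus among these $2^j$ increments has $L^b$ norm at most $2^{j/b}\,b\,2^{(1-j)/2}\theta$. The value of $Y$ at a dyadic point is a sum of such increments, at most one for each $j\ge0$. Since $Y$ is continuous,
\[
\|Y^*\|_b\le\sqrt2\,b\theta\sum_{j\ge0}2^{-j/4}\le9b\theta .
\]
Markov's inequality gives $\Pr\{Y^*\ge1/10\}\le(90b\theta)^b\le e^{-b}$.

By the Cauchy--Schwarz inequality, the centered Gaussian variable $\langle d_*,n\rangle$ has variance at most $(\int_I\int_IK(t-t')^2\,dt\,dt')^{1/2}\le\theta$. Hence $\Pr\{\langle d_*,n\rangle\le-1/4\}\le e^{-1/(32\theta)}\le e^{-b}$. Outside these two events (\ref{eq:split}) is positive, and (\ref{eq:notstat}) finishes the proof.
\end{proof}

Thus the noise-free bound holds with probability tending to one whenever $\eta=o(N^{1/4})$, although the weight uses no information about $K$. The numerical constants have not been optimized. The next theorem shows that, for fixed $P/L$, no choice of weight improves the exponent.

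\begin{theorem}\label{thm:randomsharp}
Suppose that
\begin{enumerate}
\item $w_*={\bf 1}_{[-\mu,\mu]}$;
\item $n$ is white noise filtered by $w_*$, so that $K=\sigma^2k$ with $k(t)=\max\{1-|t|/(2\mu),0\}$;
\item $\eta\ge N^{1/4}$.
\end{enumerate}
For every profile there is $m_*\in M$ such that $\tJ[\cdot;F[m_*]w_*+n]$ has a stationary point with $|m-m_*|r\ge L/4$, with probability at least
\[
\frac12-C\zeta^{1/5},\qquad\zeta=\frac PL\,\frac{\sqrt N}{\eta^2}.
\]
The constant $C$ is absolute.
\end{theorem}

\begin{proof}
Scale so that $\|d_*\|=1$. Then $\sigma^2=\eta^2/P$, $N=3P/(4\mu)>1$, and $d_*=u_{s_*}$, where $u_x=(2\mu)^{-1/2}{\bf 1}_{[x-\mu,x+\mu]}$.

Let $m_0$ be the midpoint of $M$, and set $\psi(t)=-\rho'(t-m_0r){\bf 1}_I(t)$. If $\psi=0$, then $m_0$ is always stationary, and we take $m_*=m_{\min}$. Otherwise, $\tJ'[m_0;d]$ is a positive multiple of $Z+X(s_*)$, where
\[
Z=\int\psi\,n^2,\qquad X(x)=\int\psi\,u_x^2+2\int\psi\,u_x\,n .
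\]
Put $\Gamma_j=\iint\psi(t)\psi(t')k(t-t')^j\,dt\,dt'$ for $j=1,2$. The identities
\[
\int u_x(t)u_x(t')\,dx=k(t-t'),\qquad\int u_x(t)^2u_x(t')^2\,dx=\frac{k(t-t')}{2\mu}
\]
give
\[
\int_\bR\bE X(x)^2\,dx=\frac{\Gamma_1}{2\mu}+4\sigma^2\Gamma_2 .
\]
Also $\bE Z^2\ge{\rm Var}\,Z=2\sigma^4\Gamma_2$.

In units with $2\mu=1$, the Fourier transforms of $k$ and $k^2$ are $2(1-\cos\xi)/\xi^2$ and $4(\xi-\sin\xi)/\xi^3$. The second is positive, and the ratio of the first to the second is bounded. By Plancherel's theorem, $\Gamma_2>0$ and $\Gamma_1\le C\Gamma_2$.

Assume that $\Pr\{Z\le0\}\ge1/2$; otherwise exchange the two ends of $M$ in what follows. By averaging, some $s_*\in[s_{\min},s_{\min}+L/4]$ satisfies
\[
\frac{\bE X(s_*)^2}{\bE Z^2}\le\frac CL\left(\frac1{\mu\sigma^4}+\frac1{\sigma^2}\right)\le C\,\frac PL\left(\frac N{\eta^4}+\frac1{\eta^2}\right)\le C\zeta .
\]
Inequality (\ref{eq:cw}) and Chebyshev's inequality give
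\[
\Pr\{|X(s_*)|\ge|Z|\}\le C\varepsilon^{1/2}+C\zeta\varepsilon^{-2},
\]
which is at most $C\zeta^{1/5}$ for $\varepsilon=\zeta^{2/5}$. So $\tJ'[m_0;d]<0$ with the stated probability. In that event, a minimizer of $\tJ$ over $[m_0,m_{\max}]$ exceeds $m_0$ and is stationary on $M$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Carbery and Wright(2001)]{CW01}
Carbery, A., and J. Wright, 2001, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\bR^n$: Mathematical Research Letters, {\bf 8}, 233--248.

\bibitem[Claerbout and Muir(1973)]{CM73}
Claerbout, J. F., and F. Muir, 1973, Robust modeling with erratic data: Geophysics, {\bf 38}, 826--844.

\bibitem[Donoho and Huber(1983)]{DH83}
Donoho, D. L., and P. J. Huber, 1983, The notion of breakdown point, {\em in} A Festschrift for Erich L. Lehmann: Wadsworth, 157--184.

\bibitem[Friedlander(1975)]{F75}
Friedlander, F. G., 1975, The wave equation on a curved space-time: Cambridge University Press.

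\bibitem[Huber(1964)]{H64}
Huber, P. J., 1964, Robust estimation of a location parameter: Annals of Mathematical Statistics, {\bf 35}, 73--101.

\bibitem[Janson(1997)]{J97}
Janson, S., 1997, Gaussian Hilbert spaces: Cambridge University Press.

\bibitem[Mardia and Jupp(2000)]{MJ00}
Mardia, K. V., and P. E. Jupp, 2000, Directional statistics: Wiley.

\bibitem[Rubaiyat et~al.(2020)]{R20}
Rubaiyat, A. H. M., K. M. Hallam, J. M. Nichols, M. N. Hutchinson, S. Li, and G. K. Rohde, 2020, Parametric signal estimation using the cumulative distribution transform: IEEE Transactions on Signal Processing, {\bf 68}, 3312--3324.

\bibitem[Stolk and Symes(2003)]{SS03}
Stolk, C. C., and W. W. Symes, 2003, Smooth objective functionals for seismic velocity inversion: Inverse Problems, {\bf 19}, 73--89.

\bibitem[Symes(2020)]{S20}
Symes, W. W., 2020, Full waveform inversion by source extension: why it works: arXiv:2003.12538.

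\bibitem[Symes(2021)]{S21}
Symes, W. W., 2021, Error bounds for extended source inversion applied to an acoustic transmission inverse problem: arXiv:2110.15494.

\bibitem[Symes(2024)]{S24}
Symes, W. W., 2024, Adaptive waveform inversion for transmitted wave data: arXiv:2402.17696.

\bibitem[Symes et~al.(2022)]{SCM22}
Symes, W. W., H. Chen, and S. E. Minkoff, 2022, Solution of an acoustic transmission inverse problem by extended inversion: arXiv:2201.08891.

\bibitem[Symes et~al.(2024)]{SCM24}
Symes, W. W., H. Chen, and S. E. Minkoff, 2024, A numerical investigation of matched source waveform inversion applied to acoustic transmission data: arXiv:2412.06074.

\bibitem[Vapnik(1995)]{V95}
Vapnik, V. N., 1995, The nature of statistical learning theory: Springer.

\bibitem[Virieux and Operto(2009)]{VO09}
Virieux, J., and S. Operto, 2009, An overview of full-waveform inversion in exploration geophysics: Geophysics, {\bf 74}, WCC1--WCC26.

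\bibitem[Warner and Guasch(2016)]{WG16}
Warner, M., and L. Guasch, 2016, Adaptive waveform inversion: theory: Geophysics, {\bf 81}, R429--R445.

\end{thebibliography}

\section*{APPENDIX: VARIABLE SLOWNESS}

The travel time bound does not depend on the modeling operator being a pure shift. Let $m(\bx)$ be a smooth slowness field, and consider finitely many source-receiver pairs, indexed by $j$. For each medium considered, assume that the Green's function of each pair has the Hadamard form
\[
G_j[m](t)=b_j\Big(\delta(t-T_j)+k_j(t-T_j){\bf 1}_{\{t>T_j\}}\Big).
\]
Here the amplitude $b_j>0$, the travel time $T_j$, and the tail $k_j\in C^\infty[0,\infty)$ depend on $m$. This is the form taken by a single arrival; see \citet{F75}, and \citet{S24} for sufficient conditions on the rays.

Give each trace its own extended wavelet $w$, supported in $I-T_j$. Use the profile (\ref{eq:median}), with $b_j$ in place of $1/(4\pi r)$ in the weight. In terms of $f(t)=b_jw(t-T_j)$, the reduced objective is
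\begin{equation}\label{eq:varobj}
\tilde J[m]=\sum_j\frac1{2\|d_j\|^2}\min_{f\in D}\Big(\|(1+V_j)f-d_j\|^2+\langle f,\Omega_jf\rangle\Big),
\end{equation}
where
\[
V_jf(t)=\int_{t_{\min}}^tk_j(t-t')f(t')\,dt',\qquad\Omega_jf(t)=\frac{\rho(t-T_j)}{1-\rho(t-T_j)}f(t).
\]

Let $m_\theta$ be a family of media with $m_0=m$, and let a dot denote the derivative at $\theta=0$. Say that the family {\em isolates trace $i$} if
\begin{itemize}
\item each pair $(T_j,k_j)$ is a $C^1$ function of $\theta$ with values in $\bR\times C^1[0,P]$;
\item $\dot T_i=1$, and $\dot T_j=0$ for $j\ne i$.
\end{itemize}
For a single trace such a family always exists. Indeed, rescaling time in the wave equation gives $G[zm](t)=z^{-1}G[m](t/z)$, so $m_\theta=(1+\theta/T)m$ has both properties. For several traces its existence is a hypothesis, which expresses independence of the travel times.

Finally, let $|g|_*=\max_{x\in I}|\int_{t_{\min}}^xg\,dt|$. This quantity is small compared with $\|g\|$ for traces that are short or rapidly oscillating.

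\begin{theorem}\label{thm:variable}
Suppose that
\begin{enumerate}
\item $T_j[m],T_j[m_*]\in S$ for all $j$;
\item $d_j=d_{*j}+n_j$, where $d_{*j}=(G_j[m_*]*w_*)|_I$ and $0\ne w_*\in W_\mu$;
\item $\|n_j\|\le\eta\|d_{*j}\|$ and $|n_j|_*\le\nu\|d_{*j}\|$;
\item the derivative of $\tilde J$ at $m$ vanishes along a family that isolates trace $i$;
\item $k_j[m]$, $k_j[m_*]$ and $\dot k_j$ have norm at most $\Lambda$ in $C^1[0,P]$.
\end{enumerate}
There is a constant $C_0$, depending only on $\Lambda,\kappa,\tau,P$ and the number of traces, such that
\[
2\eta^2+C_0(\sqrt\mu+\nu)<1\quad\Longrightarrow\quad|T_i[m]-T_i[m_*]|<\mu .
\]
\end{theorem}

\begin{proof}
Constants $C$ have the same dependence as $C_0$. Fix a trace and drop its index.

First consider the data. Let $f_*(t)=b[m_*]w_*(t-T[m_*])$, so that $d=f_*+V[m_*]f_*+n$. Since $\|f_*\|_{L^1}\le\sqrt{2\mu}\|f_*\|$, both $|f_*|_*$ and $\|V[m_*]f_*\|$ are at most $C\sqrt\mu\|f_*\|$. Therefore
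\[
\|d-f_*\|\le(\eta+C\sqrt\mu)\|f_*\|,\qquad|d|_*\le C(\sqrt\mu+\nu)\|f_*\| .
\]
If $C_0$ is large enough, then $\eta+C\sqrt\mu\le3/4$, so $\|d\|\ge\|f_*\|/4$. Scale so that $\|d\|=1$. Then $|d|_*\le C(\sqrt\mu+\nu)$. By Proposition \ref{prop:class}, the energy of $d$ outside $|t-T[m_*]|\le\mu$ is at most $(\eta+C\sqrt\mu)^2$. Hence
\begin{equation}\label{eq:varbal}
|T[m]-T[m_*]|\ge\mu\quad\Longrightarrow\quad|2E(T[m])-1|\ge1-2\eta^2-C\sqrt\mu .
\end{equation}

Next consider the inner minimizer at $m$. It is $f=H^{-1}(1+V^*)d$, where $H=(1+V^*)(1+V)+\Omega$ and $V^*$ is the adjoint of $V$. The Volterra estimate $\|V^l\|\le(\Lambda P)^l/l!$ gives $\|(1+V)^{-1}\|\le e^{\Lambda P}$. Since $\Omega\ge0$, it follows that $\|H^{-1}\|\le C$.

Put $f_0=(1+\Omega)^{-1}d=(1-\rho(\cdot-T))d$. Because $k$, $\dot k$ and $\rho$ are Lipschitz, integration by parts against the primitive of $d$ gives
\[
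\|V^*d\|+\|Vf_0\|+\|V^*f_0\|+\|\dot Vf_0\|\le C|d|_* .
\]
The identity $H(f-f_0)=V^*d-(V+V^*+V^*V)f_0$ then yields $\|f-f_0\|\le C|d|_*$.

The minimizer depends continuously on $\theta$, and the $\theta$-derivative of the expression minimized in (\ref{eq:varobj}) is jointly continuous in $(\theta,f)$. So the derivative of the minimum may be computed with $f$ held fixed. The contribution of this trace is
\[
\langle\dot Vf,(1+V)f-d\rangle-\frac{\dot T}2\int_I\frac{\rho'(t-T)}{(1-\rho(t-T))^2}\,f(t)^2\,dt .
\]
The first term has modulus at most $C|d|_*$. Replacing $f$ by $f_0$ changes the second by at most $C|d|_*$, and turns it into $\frac\kappa2\dot T\,(2E(T)-1)$.

Sum over the traces. Hypothesis 4 gives $|2E_i(T_i[m])-1|\le C(\sqrt\mu+\nu)$, where $E_i$ is the energy distribution of $d_i$. For large enough $C_0$, this is incompatible with the right-hand side of (\ref{eq:varbal}).
\end{proof}

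\rem One may always take $\nu=\sqrt P\,\eta$. So for short wavelets, the bound holds for arbitrary noise below a positive level that depends on the medium. As $\mu$ and $\nu$ tend to zero, the admissible level tends to the optimal value $1/\sqrt2$. The theorem makes no claim about multiple arrivals, or about several travel times that cannot be varied independently.

\end{document}
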